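\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\newtheorem{theorem}{Theorem}
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{Assumption}{Assumption}[section]
\newtheorem{Definition}{Definition}[section]
\newtheorem{Problem}{Problem}[section]
\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\mb}[1]{\mathbb{#1}}
\newcommand{\tran}{^{\mathsf T}}
\DeclareMathOperator{\td}{td}

\title{\bf Pointing consensus from pairwise intersections\\ for generic positions in three dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agents at fixed positions in three-dimensional space are in \emph{pointing consensus} when they all aim at one point. From their headings and their mutual bearing, two neighbors can test whether their lines of sight meet. This paper asks on which undirected graphs these pairwise tests force a common point, when the positions are generic and the headings are arbitrary. We prove that every $7$-connected graph has this property, and give a $6$-connected graph that fails on an open set of positions. For every $n\ge10$ we construct an $n$-vertex graph with the property and only $2n+1$ edges; at least $2n-3$ are necessary. Thus $2n+1$ epipolar constraints define the multiview variety of $n\ge 10$ generic cameras as a set. The positive results rest on a classification: among lines through generic points, every dependence between the linearized incidence conditions comes from $4\times4$ grids on quadrics. Finally, on every graph with the property, a decentralized gradient law with random resets and a sufficiently small margin parameter reaches pointing consensus almost surely.
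\end{abstract}

\section{INTRODUCTION}
The theory of consensus starts from a simple fact: if all neighbors in a connected graph agree, then all agents agree. Distributed algorithms can therefore work with one error per edge. In formation control the corresponding fact is deeper, and it is supplied by rigidity theory \cite{Laman,LY,JJ}.

The pointing consensus problem, which arises for camera networks and satellite formations, asks stationary agents to aim at a common point. Two neighbors agree when their lines of sight meet. In the plane this says almost nothing. In space it is one equation per edge, known in computer vision as the epipolar constraint. However, meeting is not a transitive relation, so it is not clear when agreement along the edges implies a common target.

Existing control strategies avoid this question by supplying more information. Zhang, Ramazi and Cao \cite{Zhang} use collinear agents and two leaders. Trinh, Zelazo, Tran and Ahn \cite{Trinh18} use a leader and precomputed angles on a rooted out-branching in the plane. They show by an example that all local objectives can be met without a common target. They also leave general graphs open, and point to the need for relative position information. Later solutions maintain estimates of the agents' positions or of the target \cite{Trinh20,Li}.

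The question itself has been approached from two sides. In computer vision, Heyden and {\AA}str\"om \cite{HA} showed that the complete graph suffices when the cameras are not coplanar. How many constraints are needed was studied by Trager, Hebert and Ponce \cite{THP}. The smallest sufficient number of epipolar constraints known to us is $3n-6$, obtained by starting from four mutually adjacent cameras and joining each new camera to three earlier ones.

In combinatorial geometry, Raz \cite{Raz} studied $n$ distinct free lines that meet along the edges of a graph. She proved that their variety has dimension $2n+3$ exactly when the graph is rigid in the plane. She also proved that, for $3$-connected redundantly rigid graphs, its components of that dimension consist of concurrent or coplanar lines. These varieties are studied further in \cite{HMPS}. Requiring each line to pass through a given generic point lowers the dimension by only $2n$. To exclude every false consensus, one must therefore also control the components of dimensions $2n$, $2n+1$ and $2n+2$, as well as coinciding lines.

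This paper does so for generic positions in $\mb R^3$. First, we classify the dependences among the incidence conditions of lines through generic points. This gives a sharp linear bound on their intersections (Theorem~\ref{thm:inc}). For comparison, the bounds for arbitrary lines with few on any plane or quadric have order $n^{3/2}$ \cite{GK}. Second, we deduce that pairwise intersections force a common point on every $7$-connected graph (Theorem~\ref{thm:seven}) and, for $n\ge10$, on an explicit graph with $2n+1$ edges (Theorem~\ref{thm:sparse}). The constant $7$ is optimal, and $2n+1$ is within four of the optimum. Third, we give a randomized control law for such graphs that needs no leader, set point or estimator (Theorem~\ref{thm:law}).

Section~\ref{sec:2} formulates the problem. Section~\ref{sec:3} presents the control law and the analysis. Section~\ref{sec:4} gives the examples and the lower bound that show sharpness, and Section~\ref{sec:5} concludes.

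\subsection{Notations and Preliminaries}
For a unit vector $\m b$, let $\m P_{\m b}=\m I_3-\m b\m b\tran$. We regard $\mb R^3$ as a subset of the complex projective space $\mb P^3$, so parallel lines meet. A line $L$ is identified with a two-dimensional subspace of $\mb C^4$, and $L^\perp$ is the space of covectors vanishing on it. A point is identified with a fixed representing vector.

Three pairwise skew lines lie on exactly one quadric. It is smooth and contains every line meeting all three. In suitable coordinates, a smooth quadric consists of the points $u\otimes v\in\mb C^2\otimes\mb C^2$. Its two rulings consist of the lines $u\otimes\mb C^2$ and $\mb C^2\otimes v$. Its tangent plane at $u\otimes v$ has covector $u^\perp\otimes v^\perp$, where $u^\perp=\det(u,\cdot)$.

For a tuple $\gamma$ of points and lines, $\td(\gamma)$ is the transcendence degree over $\mb Q$ of its coordinates in standard affine charts. Suppose that $\gamma$ solves a polynomial system with rational coefficients. Let $Z$ be an irreducible component of the solution set through $\gamma$, and let $T$ be the kernel of the Jacobian at $\gamma$. We use the standard inequalities
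\begin{equation}\label{eq:chain}
\td(\gamma)\le\dim Z\le\dim T .
\end{equation}
If either is an equality, then near $\gamma$ the solution set equals $Z$ and is a manifold. If the first is an equality, every polynomial equation over $\mb Q$ that holds at $\gamma$ holds on $Z$. If the second is an equality, the kernel of the Jacobian is the tangent space of $Z$ at every nearby solution.

\section{PROBLEM FORMULATION}\label{sec:2}
Agent $i\in\{1,\dots,n\}$, $n\ge2$, has a fixed position $\m p_i\in\mb R^3$ and a unit heading $\m b_i$. Its line of sight $\ell_i$ passes through $\m p_i$ in the direction $\m b_i$. The agents interact over a simple undirected graph $\mc G=(\mc V,\mc E)$ with neighbor sets $\mc N_i$.

\begin{Assumption}\label{as:info}
For each $j\in\mc N_i$, agent $i$ knows $\m b_i$, $\m b_j$ and the bearing $\m g_{ij}=(\m p_j-\m p_i)/\|\m p_j-\m p_i\|$ in its own frame.
\end{Assumption}

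\begin{Assumption}\label{as:gen}
The positions are \emph{generic}: their $3n$ coordinates are algebraically independent over $\mb Q$.
\end{Assumption}

Almost all positions are generic. Under Assumption~\ref{as:gen}, no three positions are collinear, no four are coplanar, and no ten lie on a quadric. A point on a given line adds at most one to the transcendence degree. Hence, for any lines $\ell_i\ni\m p_i$ and any $\mc I\subseteq\mc V$,
\begin{equation}\label{eq:td}
\td(\ell_i:i\in\mc I)\ge2|\mc I| .
\end{equation}
No genericity is assumed of the headings.

\subsection{The pointing consensus problem}
The agents are in \emph{pointing consensus} if there is $\m p^*\in\mb R^3$ with $\m b_i=(\m p^*-\m p_i)/\|\m p^*-\m p_i\|$ for all $i$. Both ends of an edge $ij$ can compute
\[
e_{ij}=e_{ji}=\m g_{ij}\tran(\m b_i\times\m b_j),\qquad
a_{ij}=(\m g_{ij}\times\m b_j)\tran(\m b_i\times\m b_j),
\]
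and likewise $a_{ji}$. The lines $\ell_i$ and $\ell_j$ meet if and only if $e_{ij}=0$. We say that the two rays \emph{cross} if the lines are distinct and meet at a finite point in front of both agents. Writing $\m g_{ij}$ as a combination of $\m b_i$ and $\m b_j$ shows that this holds if and only if $e_{ij}=0$ and $a_{ij},a_{ji}>0$.

\begin{Definition}
Lines $\ell_i\ni\m p_i$ in $\mb P^3$ are \emph{consistent} if $\ell_i\cap\ell_j\ne\emptyset$ for every $ij\in\mc E$. The graph $\mc G$ is \emph{forcing} if, for all generic positions, every consistent tuple of lines has a common point.
\end{Definition}

The tuples with a common point form the multiview variety, so a graph is forcing exactly when its epipolar constraints define this variety as a set. A forcing graph is connected. If all adjacent rays cross on a forcing graph, each crossing point must be the common point, and the agents are in pointing consensus.

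\begin{Problem}
Find conditions under which $\mc G$ is forcing. For forcing graphs, design a decentralized law that achieves pointing consensus under Assumptions~\ref{as:info} and~\ref{as:gen}.
\end{Problem}

\section{MAIN RESULTS}\label{sec:3}
\subsection{The proposed control law}
Each agent follows the negative gradient of $U=\frac12\sum_{ij\in\mc E}e_{ij}^2$:
\begin{equation}\label{eq:flow}
\dot{\m b}_i=-\m P_{\m b_i}\sum_{j\in\mc N_i}e_{ij}\,(\m b_j\times\m g_{ij}).
\end{equation}
In addition, agent $i$ resets its heading to an independent, uniformly distributed unit vector at the state-dependent rate
\begin{equation}\label{eq:rate}
\lambda_i=\sum_{j\in\mc N_i}\lambda_{ij},\qquad
\lambda_{ij}=e_{ij}^2+\max(\delta-a_{ij},0)+\max(\delta-a_{ji},0),
\end{equation}
where $\delta>0$ is a margin. Randomization is a known remedy for local minima in consensus on manifolds; see \cite{SS}. We will see that this law drives all edge errors to zero. The main task is to determine when that produces a common target.

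\subsection{Analysis of the intersections}
Fix generic positions and arbitrary lines $\ell_i\ni\m p_i$. Let $\mc L$ be the set of distinct lines among them. A line is \emph{single} or \emph{double} according to whether it equals $\ell_i$ for one or for two agents. Let $n_1$ and $n_2$ count these lines, so that $n=n_1+2n_2$. For each line, choose the position of one of its agents as its \emph{anchor}. Since no four anchors are coplanar,
\begin{equation}\label{eq:plane}
\text{no plane contains four lines of }\mc L .
\end{equation}
A \emph{crossing point} is a point $x$ lying on $d_x\ge2$ lines of $\mc L$. A smooth quadric $Q$ is \emph{rich} if each of its rulings contains at least four lines of $\mc L$. The number $m_Q$ of lines of $\mc L$ on a rich quadric is $8$ or $9$.

\begin{Lemma}\label{lem:rich}
All lines of $\mc L$ on a rich quadric $Q$ are single. If $m_Q=9$, none of them lies on another rich quadric. If $m_Q=8$, at most one does.
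\end{Lemma}
\begin{proof}
The lines on $Q$ have transcendence degree at most $9+m_Q$. If one were double, \eqref{eq:td} would give $2m_Q+2\le9+m_Q$, which is false.

For $\mc A\subseteq\mc L$, put $\Delta(\mc A)=\td(\mc A)-2|\mc A|$. This is nonnegative by \eqref{eq:td}. Suppose that $\mc A$ contains exactly $a\le2$ lines of one ruling of $Q$ and $b\le2$ of the other. The quadrics through these lines form a projective space of dimension $(3-a)(3-b)$, and a line on a given smooth quadric has one parameter. Adding the remaining lines of $\mc L$ on $Q$ therefore increases $\Delta$ by at most
\[
(3-a)(3-b)+a+b-m_Q .
\]
This equals $9-m_Q$ if $a+b=0$ and $7-m_Q$ if $a+b=1$. Otherwise it is at most $6-m_Q$.

Distinct quadrics share at most two lines of a ruling. So if two rich quadrics share a line of $\mc L$, they share exactly one, both contain eight lines, and their union has $\Delta=0$. A third rich quadric sharing a line with this union would share one or two lines with it, and would make $\Delta$ negative.
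\end{proof}

A \emph{flag} is a pair $(x,L)$ with $x\in L\in\mc L$. A \emph{pattern} consists of $k$ lines of $\mc L$ and a set of flags on them, in which each point $x$ that occurs does so $\deg x\ge2$ times. Its \emph{cost} is $c=\sum_x(2\deg x-3)$. The \emph{full pattern} consists of all lines and all flags at crossing points. A \emph{realization} of a pattern is a placement of its points and lines that preserves its flags. The given placement is denoted by $\gamma$.

A \emph{stress} assigns to each flag a \emph{force} $f_{xL}\in L^\perp$ such that
\begin{equation}\label{eq:stress}
\sum_Lf_{xL}=0\quad\text{for each }x,\qquad
\sum_xx\otimes f_{xL}=0\quad\text{for each }L .
\end{equation}
Every stress extends by zero to the full pattern, and the support of a stress is a pattern.

\begin{Lemma}\label{lem:count}
At a realization whose stress space has dimension $\sigma$, the kernel $T$ of the Jacobian of the flag conditions has dimension $4k-c+\sigma$.
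\end{Lemma}
\begin{proof}
A velocity of a point is $\dot x\in\mb C^4/x$, and a velocity of a line is a linear map $\dot L:L\to\mb C^4/L$. Each flag imposes two equations, whose linearization is $\dot L(x)-\dot x=0$ in $\mb C^4/L$. The number of unknowns minus the number of equations is $4k-c$. Covectors $f_{xL}\in L^\perp$ give a dependence among the linearized equations exactly when \eqref{eq:stress} holds.
\end{proof}

The lines of $\mc L$ on a rich quadric, together with their mutual intersections, form a pattern. We call its stresses \emph{grid stresses}. They resemble the classical stresses of bipartite frameworks on quadrics \cite{BR}.

\begin{Lemma}\label{lem:grid}
The grid stresses of $Q$ form a space of dimension $m_Q-7$. Any four lines from each ruling support a grid stress that is nonzero at all their mutual intersections.
\end{Lemma}
\begin{proof}
Let the lines be $u_i\otimes\mb C^2$ and $\mb C^2\otimes v_j$. The two forces at $u_i\otimes v_j$ must be $\pm\omega_{ij}\,u_i^\perp\otimes v_j^\perp$. The conditions on the lines become
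\[
\sum_j\omega_{ij}\,v_j\otimes v_j=0,\qquad\sum_i\omega_{ij}\,u_i\otimes u_i=0 .
\]
Any three of the tensors $u_i\otimes u_i$ form a basis of the symmetric tensors, and likewise for the $v_j$. The solutions $\omega$ form the tensor product of the two spaces of linear relations. Both claims follow.
\end{proof}

The next lemma is the core of the paper.

\begin{Lemma}\label{lem:main}
Under Assumption~\ref{as:gen}, every stress of the full pattern at $\gamma$ is a sum of grid stresses.
\end{Lemma}
\begin{proof}
Suppose not. Choose a counterexample $f$ whose support $S$ has the fewest lines and, subject to this, the fewest flags. From now on $k,c,\sigma,T,\gamma$ and the degrees refer to $S$.

Every nonzero stress $f'$ of $S$ is nonzero on every flag. Otherwise $f'$ would be a sum of grid stresses by minimality, and subtracting a suitable multiple of $f'$ from $f$ would give a smaller counterexample.

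\smallskip\noindent\emph{Step 1: all but two lines are of two types.}
Call a point of $S$ \emph{simple} if its degree is $2$, and a \emph{hub} otherwise. Two lines through a simple point in $S$ are \emph{partners}. The forces at that point are opposite, so they are covectors of the plane spanned by the partners.

Let the line $L$ have $s_L$ simple points and $r_L$ hubs. Distinct points are linearly independent, so \eqref{eq:stress} gives $s_L+r_L\ge3$. In particular $k\ge4$. If $s_L+r_L=3$, the three points satisfy only one linear relation, so the three forces on $L$ are proportional. Then $L$ and its partners are coplanar, and $s_L\le2$ by \eqref{eq:plane}. Consequently
\[
w_L:=\tfrac12s_L+r_L-2\ge0 .
\]
Equality holds only for $(s_L,r_L)=(4,0)$, called \emph{type A}, and $(s_L,r_L)=(2,1)$, called \emph{type B}. The other lines have $w_L\ge\frac12$ and are called \emph{heavy}.

By \eqref{eq:chain}, \eqref{eq:td} and Lemma~\ref{lem:count}, we have $2k\le4k-c+\sigma$. Counting flags then gives
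\begin{equation}\label{eq:excess}
\sum_Lw_L+\sum_{x\text{ hub}}(\deg x-3)=c-2k\le\sigma .
\end{equation}
A stress of $S$ is determined by its force on any one flag, so $\sigma\le2$. If there were no simple point, every $w_L$ would be at least $1$, contradicting \eqref{eq:excess} and $k\ge4$. At a simple point the force is determined up to scale, so $\sigma=1$. Thus $c\in\{2k,2k+1\}$. There are at most two heavy lines, and none if $c=2k$.

\smallskip\noindent\emph{Step 2: the stress survives every small deformation.}
Let $Z$ be a component through $\gamma$ of the set of realizations of $S$. We have
\[
2k\le\td(\gamma)\le\dim Z\le\dim T=4k-c+1\le2k+1 .
\]
Hence one of the following holds:
\begin{itemize}
\item[(I)] $\dim Z=\dim T$;
\item[(II)] $c=2k$ and $\td(\gamma)=\dim Z=\dim T-1$.
\end{itemize}
In both cases the realizations near $\gamma$ form the manifold $Z$, and each of them carries a nonzero stress. In case (I) this follows from Lemma~\ref{lem:count}. In case (II) it holds because having a nonzero stress is a determinantal condition over $\mb Q$. Since $\sigma=1$, these stresses are, after scaling, close to $f$. So they are nonzero on every flag.

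\smallskip\noindent\emph{Step 3: the geometry of a line of type A.}
Let $L$ be of type A, with partners $L_1,\dots,L_4$, points $x_1,\dots,x_4$ and forces $f_1,\dots,f_4$. Suppose that $f_1$ and $f_2$ are proportional. Evaluating $\sum x_a\otimes f_a=0$ on their common kernel shows that $f_3$ and $f_4$ vanish there too. This contradicts \eqref{eq:plane}. So the four planes are distinct, and the partners are pairwise skew. By the argument of Step 1, any three of the tensors $x_a\otimes f_a$ are independent.

Let $Q_L$ be the quadric through $L_1,L_2,L_3$. It contains $L$. In its coordinates, write $L=u\otimes\mb C^2$, $x_a=u\otimes v_a$ and $f_a=u^\perp\otimes g_a$. For $a\le3$ the plane of $f_a$ is tangent to $Q_L$ at $x_a$, so $g_a(v_a)=0$. Taking the trace of $\sum v_a\otimes g_a=0$ gives $g_4(v_4)=0$. Therefore
\begin{equation}\label{eq:tangent}
L\text{ and }L_4\text{ span the tangent plane of }Q_L\text{ at }x_4 .
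\end{equation}
By Step 2, this holds in all realizations near $\gamma$.

It follows that no partner of $L$ is of type B. If $L_4$ were of type B, we could rotate it about its hub, within the plane containing it and its two partners, and keep all other lines fixed. This gives realizations of $S$ in which $x_4$ moves along $L$, while $Q_L$ and the plane spanned by $L$ and $L_4$ stay fixed. But the tangent planes of $Q_L$ at distinct points of $L$ are distinct, contradicting \eqref{eq:tangent}.

\smallskip\noindent\emph{Step 4: if a line of type A exists, two partners are both ruled.}
Call a line of type A \emph{ruled} if its four partners lie on one quadric. For any $L$ of type A, define $\nu_L\in T$ as follows. Give $L$ a nonzero velocity along its ruling of $Q_L$, slide each $x_a$ along $L_a$, and fix everything else. The linearized flag conditions can be met because $L$ and $L_a$ span the tangent plane at $x_a$. The resulting velocity of $x_4$ is nonzero.

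Let $\beta$ be the symmetric bilinear form of $Q_L$, chosen analytically as a function of $L_1,L_2,L_3$. Let $y\ne x_4$ be the intersection of $L_4$ with a fixed plane. By \eqref{eq:tangent}, the function $\kappa_L=\beta(x_4,y)$ vanishes on $Z$ near $\gamma$. Its derivative along $\nu_L$ is a nonzero multiple of $\beta(y,y)$. Since $\beta(x_4,x_4)=\beta(x_4,y)=0$,
\[
d\kappa_L(\nu_L)=0\quad\Longleftrightarrow\quad L\text{ is ruled}.
\]

In case (I), $\nu_L$ is tangent to $Z$. So every line of type A is ruled, at $\gamma$ and at all nearby realizations.

In case (II), a line that is ruled at $\gamma$ stays ruled on $Z$, because this is an algebraic condition over $\mb Q$. Moreover, any two unruled lines $L,L'$ of type A are partners. Otherwise $d\kappa_L(\nu_{L'})=d\kappa_{L'}(\nu_L)=0$. Then $d\kappa_L$ and $d\kappa_{L'}$ would be independent on $T$, giving $\dim Z\le\dim T-2$.

Now consider the four pairwise skew partners of a line of type A. None is of type B. In case (I), at most two are heavy and the others are ruled. In case (II), none is heavy and at most one is unruled. So every line of type A has a ruled partner. Applying this twice proves the claim.

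\smallskip\noindent\emph{Step 5: there is no line of type A.}
Otherwise, let $L$ and its partner $L_4$ both be ruled. Move $L_4$ along its ruling of $Q_{L_4}$, keeping all other lines fixed. It continues to meet its four partners, so we obtain realizations of $S$. Since $L$ stays ruled, the moving line stays on $Q_L$. Hence $Q_{L_4}=Q_L$.

The partners of $L$ and the partners of $L_4$ are now four lines of $S$ from each ruling of this quadric. Take their grid stress from Lemma~\ref{lem:grid}. On $L$ it is proportional to $f$, because any three of the tensors $x_a\otimes f_a$ are independent. Subtracting a multiple of it from $f$ removes $L$ from the support and adds no line. This contradicts minimality.

\smallskip\noindent\emph{Step 6: the remaining case.}
Every line is now heavy or of type B. Since $k\ge4$, some line is of type B. Such a line lies in a plane with its two partners, and all its forces are covectors of this plane. The plane is spanned by the three anchors, and contains no other anchor and no other line of $\mc L$. The hub of the line lies on neither partner.

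We claim that no hub of degree $3$ lies on three lines $L_1,L_2,L_3$ of type B. Suppose one does, and let $\pi_1,\pi_2,\pi_3$ be their planes. By the preceding paragraph, $\pi_b$ contains neither $L_a$ nor its anchor when $a\ne b$. So the planes are distinct, and \eqref{eq:stress} shows that $\pi_1$ contains the line $M=\pi_2\cap\pi_3$.

If the anchor of a partner of $L_1$ were off $M$, then this anchor and $M$ would span $\pi_1$. The anchor of $L_1$ would then lie in a plane determined rationally by the other anchors, contrary to Assumption~\ref{as:gen}. So both partners of $L_1$ have their anchors in $\pi_2$, and hence lie in $\pi_2$. Both then equal $\pi_1\cap\pi_2$, which is absurd. The claim follows.

If no line is heavy, the claim and \eqref{eq:excess} show that there is only one hub. It lies on every line, which is impossible for two partners.

If some line is heavy, \eqref{eq:excess} shows that every hub has degree $3$. By the claim, every hub lies on a heavy line. Let $\pi$ be the plane of a line of type B, and suppose that $h$ of its three lines are heavy. The other $3-h$ are of type B with the same plane $\pi$. The hub of each lies on no other line of $\mc L$ in $\pi$. So these $3-h$ hubs are distinct, and each lies on a heavy line not contained in $\pi$. There are at most $2-h$ such lines, and each meets $\pi$ in one point. This final contradiction proves the lemma.
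\end{proof}

\begin{theorem}\label{thm:inc}
For generic positions and arbitrary lines $\ell_i\ni\m p_i$ in $\mb P^3$,
\begin{equation}\label{eq:inc}
\sum_{x\ \mathrm{crossing}}(2d_x-3)\ \le\ 2n_1+\sum_{Q\ \mathrm{rich}}(m_Q-7).
\end{equation}
The last sum is at most $2/9$ times the number of lines of $\mc L$ lying on rich quadrics. In particular, the left side is at most $20n/9$.
\end{theorem}
\begin{proof}
Apply \eqref{eq:chain}, \eqref{eq:td} and Lemma~\ref{lem:count} to the full pattern. This gives $2n\le4(n_1+n_2)-c+\sigma$, that is, $c\le2n_1+\sigma$. Lemmas~\ref{lem:grid} and~\ref{lem:main} give $\sigma\le\sum_Q(m_Q-7)$. Finally, divide $m_Q-7$ equally among the lines that lie on $Q$ and on no other rich quadric. By Lemma~\ref{lem:rich}, each receives at most $2/9$.
\end{proof}

\subsection{Analysis of the graph}
The counting in the next proof adapts the argument by which Lov\'asz and Yemini \cite{LY} showed that $6$-connected graphs are rigid in the plane. Theorem~\ref{thm:inc} takes the place of their rank formula.

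\begin{theorem}\label{thm:seven}
Every $7$-connected graph is forcing.
\end{theorem}
\begin{proof}
Suppose that a consistent tuple has no common point. Every agent has at least seven neighbors, and at most one of them shares its line. So every line has a crossing point. Call a line \emph{pendant} if it has only one.

Let $x$ be the crossing point of a pendant line. The agents on non-pendant lines through $x$ separate the agents on pendant lines through $x$ from the agents whose lines miss $x$. The last set is nonempty. Hence the non-pendant lines through $x$ carry at least seven agents.

Delete all pendant lines and their agents. Every crossing point remains a crossing point, and every remaining line has at least two. Let $h_x$ be the number of remaining agents whose lines pass through $x$. Every remaining single line $L$ satisfies
\begin{equation}\label{eq:seven}
\sum_{x\in L}(h_x-1)\ge7,
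\end{equation}
where the sum is over its crossing points. Indeed, either its agent lost no neighbor, or some $h_x$ on $L$ is at least $7$ and another is at least $2$.

Suppose that $x$ lies on $u$ single and $w$ double remaining lines. Then $h_x=u+2w$ and
\[
2d_x-3-u\Big(2-\frac3{h_x}\Big)=2w\Big(1-\frac3{h_x}\Big)\ge0,
\]
because $w\ge1$ implies $h_x\ge3$. Hence
\[
\sum_x(2d_x-3)\ge\sum_{L\text{ single}}W(L),\qquad W(L)=\sum_{x\in L}\Big(2-\frac3{h_x}\Big).
\]
Let $L$ have $r$ crossing points. If $r\ge5$, then $W(L)\ge5/2$. For $r=2,3,4$, concavity and \eqref{eq:seven} give
\[
W(L)\ge\frac{r-1}2+2-\frac3{9-r}=\frac{29}{14},\ \frac52,\ \frac{29}{10},
\]
respectively. Thus $W(L)>2$ always. A line on a rich quadric is single and has $r\ge4$, so it has $W(L)>2+\frac29$. If a single line remains, this contradicts Theorem~\ref{thm:inc} for the remaining agents. If none remains, the right side of \eqref{eq:inc} is zero and the left side is positive, again a contradiction.
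\end{proof}

Much sparser graphs can be forcing. For $n\ge10$, let $\mc H$ be the graph on $\mb Z_{n+1}$ in which $i$ is adjacent to $i\pm1$ and $i\pm3$. It is $4$-regular and has no triangle. Let $\mc G_n$ be obtained by contracting the edge $\{0,1\}$ to a vertex $v^*$. Then $\mc G_n$ has $n$ vertices and $2n+1$ edges, and every vertex other than $v^*$ has degree $4$.

\begin{Lemma}\label{lem:circ}
In $\mc G_n$, (a) every vertex set $K$ with $2\le|K|\le n-3$ spans at most $2|K|-3$ edges, and (b) no two vertices of degree $4$ have the same neighbors.
\end{Lemma}
\begin{proof}
We first show that at least eight edges of $\mc H$ leave any set $K$ such that $K$ and its complement both have at least three vertices. The number of such edges is even, so it suffices to find seven. Let $K$ consist of $r$ arcs of the cycle $\mb Z_{n+1}$. Then $2r$ edges of length one leave $K$, which settles $r\ge4$. Call the edges of length three chords.

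If $r=1$, six chords leave $K$. If $r=3$, some chord leaves $K$, since otherwise $K$ would be invariant under adding $3$ and would have $(n+1)/3>3$ arcs. If $r=2$, some arc of $K$ or of its complement has length $a\ge3$. One of the two adjacent arcs has length at least $2$. By symmetry, let the first arc be $\{1,\dots,a\}$ and let the second begin at $a+1$. Then the chords $\{0,3\}$, $\{a-2,a+1\}$ and $\{a-1,a+2\}$ leave $K$.

Such a set therefore spans at most $2|K|-4$ edges of $\mc H$. Part (a) is trivial for $|K|=2$. For larger $K$ it follows by applying this bound to the preimage of $K$ in $\mc H$.

For (b), since $n+1\ge11$, two vertices of $\mc H$ have three or more common neighbors only if they are of the form $i,i+2$. Their remaining neighbors $i-3$ and $i+5$ are neither equal nor consecutive, so the contraction does not identify them.
\end{proof}

\begin{theorem}\label{thm:sparse}
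For every $n\ge10$, the graph $\mc G_n$, which has $2n+1$ edges, is forcing.
\end{theorem}
\begin{proof}
Suppose that a consistent tuple has no common point. From each double line delete one agent of degree $4$. The remaining graph $\mc G'$ has at least $2n+1-4n_2=2n_1+1$ edges. Identify its vertices with the lines of $\mc L$, and let $K_x$ be the set of lines through a crossing point $x$.

Some agent's line misses $x$. This agent has at most two neighbors in $\mc G_n$ whose lines contain $x$, since all such lines lie in the plane spanned by its line and $x$. So at least three agents have lines missing $x$, and $d_x\le n-3$. By Lemma~\ref{lem:circ}(a), the number
\[
\varepsilon_x=2d_x-3-(\text{number of edges of $\mc G'$ in }K_x)
\]
is nonnegative. Each edge of $\mc G'$ lies in exactly one $K_x$. Hence Theorem~\ref{thm:inc} gives
\begin{equation}\label{eq:slack}
1+\sum_x\varepsilon_x\le\sum_{Q\text{ rich}}(m_Q-7).
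\end{equation}

Call a flag $(x,L)$ at a crossing point \emph{light} if $L$ has at most one neighbor in $K_x$, and $K_x$ is not a pair of adjacent lines. We claim that $\varepsilon_x\ge q/3$ when there are $q>0$ light flags at $x$. If $d_x-q\ge2$, applying Lemma~\ref{lem:circ}(a) to the other $d_x-q$ lines gives $\varepsilon_x\ge q$. Otherwise $K_x$ spans a forest. Then $\varepsilon_x\ge d_x-2\ge d_x/3$ if $d_x\ge3$, and $\varepsilon_x=1$ if $d_x=2$. This proves the claim.

Let $L\ne v^*$ be a line on a rich quadric $Q$ that has no light flag. It meets the lines of $\mc L$ in the opposite ruling at four or more points, and it has a neighbor at each of them. Since its degree is $4$, there are exactly four such points, with one neighbor at each. As the flags are not light, each of these points lies on just two lines. So the neighbors of $L$ in $\mc G_n$ are exactly the lines of $\mc L$ in the opposite ruling. By Lemma~\ref{lem:circ}(b), each ruling contains at most one such $L$.

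Thus all but at most three lines on $Q$ have a light flag. By Lemma~\ref{lem:rich}, at least $3(m_Q-7)$ of the lines with a light flag lie on no other rich quadric. Therefore $\sum_x\varepsilon_x\ge\sum_Q(m_Q-7)$, contradicting \eqref{eq:slack}.
\end{proof}

\subsection{Analysis of the control law}
\begin{theorem}\label{thm:law}
Let Assumptions~\ref{as:info} and~\ref{as:gen} hold, and let $\mc G$ be forcing. Let $\delta>0$ be small enough that some pointing consensus $\m b^*$ has $a_{ij},a_{ji}>\delta$ on every edge. Then, from every initial condition, the law \eqref{eq:flow}--\eqref{eq:rate} almost surely makes finitely many resets and converges to a pointing consensus.
\end{theorem}
Any target that is not collinear with two agents provides such a $\m b^*$ for all small $\delta$.
\begin{proof}
We use {\L}ojasiewicz's theorem \cite{Loj} for the analytic function $U$ on the compact manifold $(S^2)^n$. It says that every trajectory of \eqref{eq:flow} converges, and that $\|\nabla U\|\ge\mu U^\theta$ near $\m b^*$ for some $\mu>0$ and $\theta\in(0,1)$. While a trajectory stays in this neighborhood, its length is at most $U(\m b(0))^{1-\theta}/(\mu(1-\theta))$. So trajectories starting close enough to $\m b^*$ stay close and have arbitrarily small length.

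Along them the total reset rate is $4U\le4\|\nabla U\|/\mu$, so its integral is also small. Hence there are open spherical caps $C_i$ centered at $\m b_i^*$ such that, from any state in $\prod C_i$, no reset ever occurs with probability at least $1/2$. Let $C_i'$ be the concentric caps of half the radius.

For every value of $\m b_j$, the rate $\lambda_{ij}$ is positive for almost all $\m b_i$. Indeed, either $e_{ij}$ is a nonzero linear form in $\m b_i$, or $a_{ij}=0$. By continuity and compactness there is $\eta>0$ with the following property. Whatever the other headings are, with probability at least $\eta$ a reset of agent $i$ lands in $C_i'$ and makes $\lambda_{ij}>2\eta$ for all $j\in\mc N_i$. Call such a reset \emph{favorable}. Choose $\tau>0$ so small that, in time $\tau$, motion under \eqref{eq:flow} cannot carry a heading from $C_i'$ out of $C_i$, nor change any $\lambda_{ij}$ by more than $\eta$.

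Suppose that agent $i_1$ resets. Since $\mc G$ is connected, the agents can be ordered $i_1,\dots,i_n$ so that each later agent has an earlier neighbor. Consider the event that this reset is favorable and that the next $n-1$ resets are favorable resets of $i_2,\dots,i_n$, in that order and within time $\tau$. Along this event, the agent whose turn it is has rate at least $\eta$, and the total rate is bounded. So the event has probability bounded below, uniformly in the state. It ends in $\prod C_i$.

Thus each reset is followed by at most $n-1$ others with conditional probability bounded below. Hence the number of resets is almost surely finite. After the last one the state converges. The total rate at the limit is almost surely zero, since otherwise its integral would diverge and another reset would occur. So all adjacent rays cross at the limit. Because $\mc G$ is forcing, the limit is a pointing consensus.
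\end{proof}

\subsection{Discussions}
\textbf{The assumption on the positions.} Some assumption is needed, since coplanar agents looking within their plane pass every test $e_{ij}=0$. For a fixed graph, the positions that admit a consistent tuple without a common point form a constructible set over $\mb Q$. If the graph is forcing, this set contains no generic point. The forcing conclusion therefore holds for all positions outside one algebraic hypersurface.

\textbf{The scope of the control law.} The target in Theorem~\ref{thm:law} is produced by the dynamics and is not prescribed. Resets are treated as instantaneous, and we give no bound on the convergence time. Our graph conditions concern the pairwise intersection test. They do not restrict schemes that exchange estimates, such as \cite{Trinh20,Li}.

\section{EXAMPLES AND SHARPNESS}\label{sec:4}
Theorem~\ref{thm:inc} is sharp. Nine generic points lie on a smooth quadric. Take complex lines of one ruling through four of them and of the other ruling through the remaining five. This gives $20$ crossing points. Disjoint groups of nine agents attain $20n/9$ whenever $9$ divides $n$.

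The next example shows that the constant in Theorem~\ref{thm:seven} is optimal, even for real rays. The graph is of the kind used in \cite{LY}.

\begin{Proposition}
There is a $6$-connected graph on $42$ vertices with the following property. For a nonempty open set of positions, some headings make all adjacent rays cross although the lines have no common point.
\end{Proposition}
\begin{proof}
The vertices are the ordered pairs $(a,b)$ of distinct elements of $\mb Z_7$. For each $a$, the six vertices $(a,b)$ form a clique, and $(a,b)$ is also joined to $(b,a)$. Deleting at most five vertices leaves every clique nonempty and removes at most five edges between cliques. Since $K_7$ is $6$-edge-connected, the graph is $6$-connected.

Choose targets $\m t_a\in\mb R^3$, no four coplanar. For $b\in\{a+1,a+2,a+3\}$, let $\Pi_{ab}$ be the plane through $\m t_a,\m t_b,\m t_{b'}$, where $b\mapsto b'$ permutes this triple cyclically. This assigns one plane to each unordered pair. For fixed $a$ the three planes are faces of a tetrahedron, so their normals are independent. Choose $\m y_{ab}=\m y_{ba}\in\Pi_{ab}$ off the line $\m t_a\m t_b$, so that the six lines $\m t_a\m y_{ab}$ at each target are distinct.

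Place agent $(a,b)$ at $\m p_{ab}=\m t_a+s_{ab}(\m y_{ab}-\m t_a)$ and let it aim at $\m t_a$. The $21$ edges between cliques impose the equations
\[
F_{ab}=\det(\m t_a-\m p_{ab},\ \m t_b-\m p_{ab},\ \m p_{ba}-\m p_{ab})=0,\qquad b-a\in\{1,2,3\},
\]
which hold by construction. Their Jacobian determinant with respect to the $21$ target coordinates, with the positions held fixed, is a polynomial in the numbers $s_{ab}$.

Evaluate it at $s_{ab}=0$, $s_{ba}=1$ for $b-a\in\{1,2,3\}$. There $\partial F_{ab}/\partial\m t_b=0$, while $\partial F_{ab}/\partial\m t_a$ is a nonzero normal of $\Pi_{ab}$. So the polynomial is nonzero. Choose all $s_{ab}<0$ so that it does not vanish and the positions are distinct. The ray of agent $(a,b)$ now passes through both $\m t_a$ and $\m y_{ab}$, so all adjacent rays cross.

By the implicit function theorem, all nearby positions admit nearby targets solving the equations. The rays still cross, and the seven targets remain distinct.
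\end{proof}

Finally, Theorem~\ref{thm:sparse} cannot be improved by more than four edges. The following is a real version, with fixed positions, of the link to planar rigidity in \cite{Raz}.

\begin{Proposition}
If $|\mc E|\le2n-4$ and the positions are generic, some headings make all adjacent rays cross although the lines have no common point.
\end{Proposition}
\begin{proof}
Start from pointing consensus at a rational target. By a rational projective change of coordinates, send the target to the vertical point at infinity, and write the positions as $(\m q_i,z_i)$. The points $\m q_i\in\mb R^2$ are generic. Nearby lines of sight have the form $\{(\m q_i+(z-z_i)\m v_i,z)\}$. Two of them meet if and only if
\[
\det(\m q_i-\m q_j-z_i\m v_i+z_j\m v_j,\ \m v_i-\m v_j)=0 .
\]
The Jacobian at $\m v=0$ is the rigidity matrix of $(\mc G,\m q)$, up to a quarter turn of each $\m v_i$. Let $\mc F\subseteq\mc E$ index a basis of its rows. Near $0$, the equations of $\mc F$ define a real manifold of dimension $2n-|\mc F|\ge4$.

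By Laman's theorem \cite{Laman}, a set of rows is independent exactly when every vertex set $K$ with $|K|\ge2$ spans at most $2|K|-3$ of its edges. So each edge outside $\mc F$ lies in a set $K$ spanning $2|K|-3$ edges of $\mc F$. For the lines indexed by $K$, these independent equations define a $3$-manifold near $0$. It contains the $3$-manifold of concurrent lines, and hence agrees with it near $0$. Thus the remaining edge equations also hold on the manifold defined by $\mc F$.

The concurrent tuples have dimension $3$, so there are consistent tuples without a common point arbitrarily close to the initial one. Their adjacent rays cross by continuity.
\end{proof}

\section{CONCLUSIONS}\label{sec:5}
For agents at generic positions in space, grids on quadrics are the only source of dependence among the incidence conditions of the lines of sight. As a result, pairwise intersections force a common point on every $7$-connected graph and, for $n\ge10$, on a graph with $2n+1$ edges. On these graphs a leaderless randomized law achieves pointing consensus.

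Three questions remain open. The least number of edges of a forcing graph on $n\ge10$ vertices lies between $2n-3$ and $2n+1$, and we have not determined it exactly. We have no combinatorial characterization of all forcing graphs. We also do not know on which graphs the gradient flow \eqref{eq:flow}, without resets, makes the lines concurrent from almost all initial headings.

\end{document}
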